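# STRONGLY MONOTONE BIFUNCTIONS IN HADAMARD SPACES: EXISTENCE, NONEXISTENCE AND THE DOUBLING DIMENSION

Claude

*Autonomous unpublished manuscript*

**Abstract.** Strong convergence of extragradient methods in Hadamard spaces is often proved for a bifunction that vanishes on the diagonal, is convex and lower semicontinuous in its second variable, is $\triangle$-upper semicontinuous in its first, is of Lipschitz type, and is strongly pseudo-monotone. We ask on which spaces such a bifunction exists. We construct one, even a strongly monotone one, on every Hadamard space whose bounded sets are doubling and on every $\mathbb R$-tree. We then construct a compact two-dimensional Hadamard space, and also a geodesically complete Hadamard space, on which there is none. On spaces of radius one and doubling dimension at most $D$, the least supremum of such a bifunction with modulus of strong monotonicity one has exact order $D$ in the worst case. For a family of $\ell^2$-sums of cones, we give a necessary and sufficient condition for a strongly monotone one to exist.

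*2020 Mathematics Subject Classification:* 47H05, 53C23, 90C33.

*Keywords:* Quasi-equilibrium problem, Hadamard space, strongly monotone bifunction, doubling dimension, girth.

## 1. Introduction

Let $(X,d)$ be a metric space. A geodesic is an isometric map $\gamma$ from an interval into $X$, so all our geodesics have unit speed. A real function on $X$ is convex if it is convex along every geodesic.

**Definition 1.1.** ([2, 6]) A complete metric space $X$ is an *Hadamard space* if any two points are joined by a geodesic and
$$t\mapsto d^2(\gamma(t),z)-t^2\quad\text{is convex}\tag{1.1}$$
for every geodesic $\gamma$ and every $z\in X$. It is *proper* if its closed balls are compact, and *geodesically complete* if every nonconstant geodesic extends to $\mathbb R$.

**Definition 1.2.** ([2]) A bounded sequence $\{x_l\}$ *$\triangle$-converges* to $x$ if, for every subsequence $\{x_{l_j}\}$, the point $x$ is the unique minimizer of $z\mapsto\limsup_j d(x_{l_j},z)$.

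Metric convergence implies $\triangle$-convergence, and in a proper space the two coincide.

Let $C\subset X$ be nonempty, closed and convex, let $K:C\to2^C$ have nonempty closed convex values, and let $f:X\times X\to\mathbb R$. The quasi-equilibrium problem asks for $x^*\in K(x^*)$ with
$$f(x^*,y)\ge0,\qquad\forall y\in K(x^*).$$
Its solution set is denoted by $S(f,K)$.

**Definition 1.3.** A bifunction $f$ is *monotone* if $f(x,y)+f(y,x)\le0$ for all $x,y$. It is *strongly monotone* with modulus $\alpha>0$ if
$$f(x,y)+f(y,x)\le-\alpha d^2(x,y),\qquad\forall x,y\in X.$$
It is *strongly pseudo-monotone* with modulus $\beta>0$ if $f(x,y)\ge0$ implies $f(y,x)\le-\beta d^2(x,y)$.

Strong monotonicity implies strong pseudo-monotonicity with the same modulus.

Eskandani, Lotfikar and Kim [11] study an extragradient scheme under the standard convexity, semicontinuity, Lipschitz-type and pseudo-monotonicity assumptions B1–B5 recalled in Section 2. Their strong convergence theorem [11, Theorem 3.7] adds strong pseudo-monotonicity, a hypothesis also used by Khatibzadeh and Mohebbi [12]. The example in [11] is $f(x,y)=d^2(y,0)-d^2(x,0)$ on a space isometric to the Euclidean plane. It does not satisfy this hypothesis, since $f(x,y)=f(y,x)=0$ for many pairs $x\ne y$. This suggests the following question.

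> *Does every Hadamard space carry a strongly pseudo-monotone bifunction satisfying B1–B5?*

In a Hilbert space one takes $\langle x-p,y-x\rangle$. Its analogue under the quasi-linearization of Berg and Nikolaev [5] is
$$\langle\overrightarrow{px},\overrightarrow{xy}\rangle=\tfrac12\big(d^2(p,y)-d^2(p,x)-d^2(x,y)\big).$$
This is strongly monotone, but it fails to be convex in $y$ already on a tripod. On a bounded convex subset of an Hadamard manifold, Hessian comparison shows that convexity is restored by multiplying the first two terms by a large constant. That constant depends on the diameter and on a lower curvature bound, and on a tripod no constant works.

The failure of convexity of such terms is well known on manifolds; see Kristály, Li, López-Acedo and Nicolae [15] and Sharma and Reich [19]. Bento, Cruz Neto and Melo [4] use Busemann functions to obtain a convex regularizing term for resolvents, and Després and Pischke [8] study several regularizations in Hadamard spaces. Conger, Hoffmann and Savaré [7] treat the modulus of convexity and the modulus of monotonicity of a bifunction on a metric space as two separate parameters. In their four running examples, strong monotonicity occurs only in the Hilbertian one. We have not found the question above in the literature.

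In this paper we show that the answer is negative in general, but positive for a large class of spaces.

1. Every Hadamard space whose bounded sets are doubling carries a strongly monotone bifunction satisfying B1–B5, with absolute Lipschitz-type constants (Theorem 3.3). This covers all finite-dimensional Hadamard manifolds and all proper geodesically complete Hadamard spaces. No lower curvature bound is needed.
2. For spaces of radius one and doubling dimension at most $D$, the size of this bifunction is $O(D)$, and this order is optimal in the worst case (Theorem 3.6).
3. There are a compact two-dimensional Hadamard space and a geodesically complete Hadamard space on which no bifunction satisfying B1–B4 is strongly pseudo-monotone (Theorem 3.7). On these spaces the hypotheses of [11, Theorem 3.7] cannot be met. Dimension two is the least possible (Example 5.1).
4. For a family of $\ell^2$-sums of cones, existence of a strongly monotone bifunction satisfying B1–B5 is equivalent to a summability condition (Theorem 3.8).

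As an application, on a doubling space we convert strong convexity of a monotone bifunction in its second variable into strong monotonicity, without changing the solutions of any quasi-equilibrium problem. We do not obtain an intrinsic characterization of all the spaces for which the answer is positive, and we have not optimized the numerical constants.

Several of our tools come from elsewhere. Bump functions on nets of all scales go back to Assouad [1]. Replacing a maximum of $m$ terms by an $\ell^q$-norm with $q\approx\log m$ is a classical smoothing device. Cones over graphs of large girth were used as exotic Hadamard spaces by Kondo [14] and by Mendel and Naor [18]. Our lower bounds combine a symmetric random walk on such a graph, in the spirit of Linial, Magen and Naor [16], with Jensen's inequality along metric martingales, as in Sturm [20].

## 2. Preliminaries

We use the following assumptions from [11].

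- **B1:** $f(x,x)=0$ for all $x\in X$.
- **B2:** $f(x,\cdot)$ is convex and lower semicontinuous for all $x\in X$.
- **B3:** $f(\cdot,y)$ is $\triangle$-upper semicontinuous for all $y\in X$.
- **B4:** There are $c_1,c_2>0$ such that, for all $x,y,z\in X$,
$$f(x,y)+f(y,z)\ge f(x,z)-c_1d^2(x,y)-c_2d^2(y,z).$$
- **B5:** $f(x,y)\ge0$ implies $f(y,x)\le0$.

When a base point $p$ is fixed, we write $|x|=d(x,p)$. We also write $a_+=\max\{a,0\}$. A set is *$\tau$-separated* if its distinct points are at distance at least $\tau$.

**Definition 2.1.** Let $D\ge1$. A set $E$ has *doubling dimension at most $D$* if, for every $r>0$, each subset of $E$ of diameter at most $2r$ is covered by at most $2^D$ sets of diameter at most $r$. It is *doubling* if this holds for some $D$.

The property passes to subsets. Bounded doubling sets are totally bounded, so an Hadamard space whose bounded sets are doubling is proper. The next fact is known (see [17]); we include its short proof.

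**Lemma 2.2.** *In a proper geodesically complete Hadamard space, every bounded set $E$ is doubling.*

*Proof.* It suffices to bound, uniformly in $r$, the size of an $(r/2)$-separated set $N\subset E$ of diameter at most $2r$. For $r\ge1$ this follows from total boundedness. For $r<1$, fix $x\in N$ and prolong each segment $[x,y]$, $y\in N$, to a point $y'$ with $d(x,y')=d(x,y)/r\le2$. By convexity of the metric, the points $y'$ are $\frac12$-separated. They lie in the $2$-neighbourhood of $E$, which is totally bounded. □

**Lemma 2.3.** ([3]) *For $q\ge2$ and $a,h\in\mathbb R^m$,*
$$\|a+h\|_q^2+\|a-h\|_q^2\le2\|a\|_q^2+2(q-1)\|h\|_q^2.$$

**Lemma 2.4.** *Let $q\ge2$, and let $v_1,\dots,v_m$ be concave $1$-Lipschitz functions on an interval. Then*
$$t\mapsto\Big(\sum_{i=1}^m v_i(t)_+^q\Big)^{2/q}-(q-1)m^{2/q}t^2$$
*is concave.*

*Proof.* Write $v=(v_1,\dots,v_m)$ and $v(t\pm s)=w\pm h$. Coordinatewise we have $w\le v(t)$, $|h_i|\le |s|$ and $(w\pm h)_+\le|w_+\pm h|$. By Lemma 2.3,
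$$\|v(t+s)_+\|_q^2+\|v(t-s)_+\|_q^2\le2\|v(t)_+\|_q^2+2(q-1)m^{2/q}s^2.$$
Thus the function is midpoint concave. Being continuous, it is concave. □

**Lemma 2.5.** *Let $f$ satisfy B1–B3 on an Hadamard space $X$. If $f$ satisfies B4, or if $f$ is monotone, then $f$ is bounded above on $U\times U$ for some nonempty open set $U$.*

*Proof.* Fix $o\in X$. By B3, each $f(\cdot,y)$ is upper semicontinuous for the metric.

Assume B4. The closed sets $\{y:f(o,y)\le m\}$, $m\in\mathbb N$, cover $X$. By Baire's theorem, $f(o,\cdot)$ is bounded above on some open ball. On a smaller ball $U$, the function $f(\cdot,o)$ is bounded above too. The claim follows from
$$f(x,y)\le f(x,o)+f(o,y)+c_1d^2(x,o)+c_2d^2(o,y).$$

Now assume that $f$ is monotone, and let $B$ be the open unit ball about $o$. Each $f(x,\cdot)$ is bounded below near $o$ by lower semicontinuity, and hence on $B$ by convexity. So the closed sets
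$$\{x:f(x,y)\ge-m\ \text{for all }y\in B\},\qquad m\in\mathbb N,$$
cover $X$. By Baire's theorem, one of them contains a nonempty open set $U\subset B$. For $x,y\in U$ we obtain $f(x,y)\le-f(y,x)\le m$. □

**Lemma 2.6.** ([10]) *For all integers $k,g\ge3$, there is a connected $k$-regular graph of girth at least $g$ with at most $4\sum_{t=1}^{g-2}(k-1)^t$ vertices.*

**Definition 2.7.** Let $k\ge3$ and $n\ge2$. Let $G$ be a finite connected $k$-regular graph of girth at least $4n$, and give each edge the length $\theta=\pi/(2n)$. The Euclidean cone $Y$ over $G$, with the metric
$$d^2\big((r,u),(s,v)\big)=r^2+s^2-2rs\cos\min\{d_G(u,v),\pi\},$$
is called a *cone of type $(k,n)$*. Its base point is the apex. For $\rho\in(0,\infty]$, we put $Y_\rho=\{y\in Y:|y|\le\rho\}$.

Every cycle of $G$ has length at least $2\pi$, so $G$ is $CAT(1)$. By Berestovskii's theorem [6, Theorem II.3.14], $Y$ is an Hadamard space. It is a finite union of flat sectors, one for each edge, and hence is proper and two-dimensional. It is geodesically complete because local geodesics in $G$ extend indefinitely.

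For each $n\ge2$, fix a cone $Y^n$ of type $(3,n)$ whose graph has at most $2^{4n+1}$ vertices, as Lemma 2.6 permits. It has at most $3\cdot2^{4n}$ sectors. A planar set of diameter at most $2r$ is covered by nine squares of diameter less than $r$. Since $27\cdot2^{4n}\le2^{7n}$,
$$Y^n\text{ has doubling dimension at most }7n.\tag{2.1}$$

Finally, the *$\ell^2$-sum* of pointed Hadamard spaces $X_i$ consists of the sequences $x=(x_i)$ with $\sum_i|x_i|^2<\infty$, with the metric $d^2(x,y)=\sum_id^2(x_i,y_i)$. It is an Hadamard space, and the coordinates of its geodesics are constant-speed geodesics. It is geodesically complete if all the $X_i$ are.

## 3. Existence and nonexistence

Put $L=21000$. We first consider an Hadamard space $X$ whose bounded sets are doubling. Fix $p\in X$. Choose a continuous nondecreasing function $D:[0,\infty)\to[1,\infty)$ such that $\{y:|y|\le R\}$ has doubling dimension at most $D(R)$. If $X$ itself is doubling, we take $D$ constant.

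The obstacle to convexity is the term $-d^2(x,y)$, so we replace $d^2$ by a comparable function that is semiconcave in $y$.

**Construction 3.1.**

**Step 1:** For each $j\in\mathbb Z$, choose a maximal $2^j$-separated set $Z_j\subset X$.

**Step 2:** For $z\in Z_j$ and $\tau=2^j$, put
$$r_{j,z}(x)=\min\Big\{2\tau,\ d(x,z)-15\tau,\ 40\tau-d(x,z),\ |z|-\tfrac12|x|,\ 3|x|-|z|\Big\},$$
$$b_{j,z}(x,y)=\big(r_{j,z}(x)-d(y,z)\big)_+.$$

**Step 3:** With $q=q(x)=4D(3|x|)$, put
$$\psi_0(x,y)=(|x|-|y|)_+^2,\qquad\psi_1(x,y)=\Big(\sum_{j\in\mathbb Z}\sum_{z\in Z_j}b_{j,z}(x,y)^q\Big)^{2/q}.$$

**Step 4:** Put $\psi=9\psi_0+1296\psi_1$.

**Proposition 3.2.** *The function $\psi$ is finite, nonnegative and continuous, and it has the following properties.*

(i) *For all $x,y\in X$,*
$$\psi(x,y)\le102\,d^2(x,y),\qquad\psi(x,y)+\psi(y,x)\ge d^2(x,y).$$

(ii) *For every $x$ and every geodesic $\gamma$, the function $\psi(x,\gamma(t))-LD(3|x|)\,t^2$ is concave in $t$.*

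(iii) *If $|\gamma(t)|\le|x|/2$ for all $t$, then $\psi(x,\gamma(t))-9t^2$ is concave in $t$.*

*Proof.* Call the index $(j,z)$ *active* at $(x,y)$ if $b_{j,z}(x,y)>0$. By the triangle inequality, an active index satisfies
$$d(y,z)<2\tau,\qquad15\tau<d(x,y)<40\tau,\qquad|y|>\tfrac12|x|,\qquad|z|<3|x|.\tag{3.1}$$
In particular, no index is active at $(x,x)$.

Fix $x$ and $y_0\ne x$, and put $\delta=d(x,y_0)$. We claim that
$$\text{at most }2^q\text{ indices are active at some }(x,y)\text{ with }d(y,y_0)\le\delta/100.\tag{3.2}$$
For such an index, (3.1) gives $0.99\,\delta/40<\tau<1.01\,\delta/15$, which leaves at most two values of $j$. It also gives $\delta/100<\tau$, and so $d(z,y_0)<3\tau$. For fixed $j$, the points $z$ therefore form a $\tau$-separated set of diameter at most $6\tau$ in $\{|z|\le3|x|\}$. Three applications of the doubling property cover this set by at most $2^{3D(3|x|)}$ sets of diameter less than $\tau$. Since $2\cdot2^{3D(3|x|)}\le2^q$, the claim follows.

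By (3.1), each $b_{j,z}(x,y)$ is at most $\frac2{15}d(x,y)$. Hence (3.2) yields
$$\psi_1(x,y)\le(2^q)^{2/q}\cdot\tfrac4{225}d^2(x,y)=\tfrac{16}{225}d^2(x,y).\tag{3.3}$$
Since $\psi_0\le d^2$, this proves the first inequality in (i).

Near a pair $(x,y)$ with $x\ne y$, only finitely many indices can be active, by (3.1) and total boundedness. As $q(x)$ is continuous, $\psi$ is continuous there. Continuity on the diagonal follows from the upper bound.

For the second inequality in (i), we may assume that $x\ne y$ and $|x|\le|y|$. If $|y|>2|x|$, then
$$d(x,y)\le|x|+|y|\le3(|y|-|x|),$$
so $9\psi_0(y,x)\ge d^2(x,y)$. If $|y|\le2|x|$, choose $\tau=2^j$ with $18\tau\le d(x,y)<36\tau$, and then $z\in Z_j$ with $d(y,z)<\tau$. Since $d(x,y)\le3|x|$, we have $|x|\ge6\tau$. Consequently
$$17\tau<d(x,z)<37\tau,\qquad|z|-\tfrac12|x|>\tfrac12|x|-\tau\ge2\tau,\qquad3|x|-|z|>|x|-\tau\ge2\tau.$$
Thus $r_{j,z}(x)=2\tau$ and $b_{j,z}(x,y)>\tau>d(x,y)/36$. This gives $1296\psi_1(x,y)\ge d^2(x,y)$, and (i) is proved.

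Now fix $x$ and $\gamma$. The functions $|x|-|\gamma(t)|$ and $r_{j,z}(x)-d(\gamma(t),z)$ are concave and $1$-Lipschitz in $t$. Lemma 2.4, with one term and exponent $2$, shows that $\psi_0(x,\gamma(t))-t^2$ is concave. By (3.2) and Lemma 2.4, the function
$$\psi_1(x,\gamma(t))-4qt^2\tag{3.4}$$
is concave near every $t$ with $\gamma(t)\ne x$. If $\gamma(t_0)=x$, then (3.4) is concave on each side of $t_0$, and it is differentiable at $t_0$ by (3.3). So it is concave on the whole interval. Since
$$9+1296\cdot4q\le20745\,D(3|x|)\le LD(3|x|),$$
we obtain (ii). In the situation of (iii), $\psi_1(x,\gamma(t))$ vanishes identically by (3.1), and (iii) follows. □

**Theorem 3.3.** *Let $X$ be an Hadamard space whose bounded sets are doubling, and let $p\in X$. Put $H(s)=L\int_0^sD(9\sqrt\sigma)\,d\sigma$. Then*
$$f(x,y)=H(|y|^2)-H(|x|^2)-\psi(x,y)$$
*is continuous, satisfies B1–B5 with $c_1=c_2=102$, and is strongly monotone with modulus $1$. Moreover, $f(p,y)\ge0$ for all $y$.*

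*If $X$ has doubling dimension at most a constant $D$, this bifunction is*
$$f(x,y)=LD\big(|y|^2-|x|^2\big)-\psi(x,y).\tag{3.5}$$

*Proof.* Continuity and B1 are clear, and B3 follows because $X$ is proper. By Proposition 3.2(i),
$$f(x,y)+f(y,x)=-\psi(x,y)-\psi(y,x)\le-d^2(x,y),$$
and
$$f(x,y)+f(y,z)-f(x,z)=\psi(x,z)-\psi(x,y)-\psi(y,z)\ge-102\,d^2(x,y)-102\,d^2(y,z).$$
This gives strong monotonicity, B5 and B4. Also $\psi(p,\cdot)=0$ by (3.1), so $f(p,\cdot)\ge0$.

It remains to prove convexity, which is a local property along a geodesic $\gamma$. Fix $x$ and put $e(t)=|\gamma(t)|^2$. For any $\Lambda>0$,
$$H(e(t))-\psi(x,\gamma(t))=\big[H(e(t))-\Lambda e(t)\big]+\Lambda\big[e(t)-t^2\big]+\big[\Lambda t^2-\psi(x,\gamma(t))\big].\tag{3.6}$$
The middle term is convex by (1.1). Every parameter has a neighbourhood on which either $|\gamma(t)|\ge|x|/3$ throughout, or $|\gamma(t)|\le|x|/2$ throughout.

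In the first case, take $\Lambda=LD(3|x|)$. On $[|x|^2/9,\infty)$ we have $H'\ge\Lambda$, so $H(s)-\Lambda s$ is convex and nondecreasing there. Hence the first term of (3.6) is convex. The last term is convex by Proposition 3.2(ii).

In the second case, take $\Lambda=9$. Then $H'\ge\Lambda$ on $[0,\infty)$, and we conclude in the same way from Proposition 3.2(iii). □

We turn to lower bounds. Let $Y$ be a cone of type $(k,n)$. For a vertex $u$ of its graph, let $V(u)$ be the set of vertices at combinatorial distance $n$ from $u$. Because of the girth, $V(u)$ is in bijection with the non-backtracking paths of $n$ edges starting at $u$. All the sets $V(u)$ have the same size, and $v\in V(u)$ if and only if $u\in V(v)$. Moreover,
$$d^2\big((r,u),(s,v)\big)=r^2+s^2,\qquad\forall v\in V(u).\tag{3.7}$$
Put $\kappa=\cos^n\theta$. Then
$$1-\kappa\le\frac{n\theta^2}2=\frac{\pi^2}{8n},\qquad1-\kappa^2\le n\sin^2\theta\le\frac{\pi^2}{4n}.\tag{3.8}$$

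The next lemma says that turning through a right angle typically does not decrease a convex function, provided the radius is adjusted by the factor $\kappa$. By (3.8), this factor is close to $1$.

**Lemma 3.4.** *Let $0<s\le\rho<\infty$, let $h:Y_\rho\to\mathbb R$ be convex, and let $u$ be a vertex. Choose $v$ uniformly in $V(u)$. Then*

(i) $\mathbb E\,h(s,v)\ge h(\kappa s,u)$;

(ii) $\mathbb P\{h(s,v)<h(\kappa s,u)\}\le n/(k-1)$.

*Proof.* Distinct neighbours $w',w''$ of a vertex $w$ satisfy $d_G(w',w'')=2\theta$. The formula for the cone metric shows that $(r\cos\theta,w)$ is the midpoint of $(r,w')$ and $(r,w'')$. Hence
$$h(r\cos\theta,w)\le\tfrac12h(r,w')+\tfrac12h(r,w''),\qquad0<r\le\rho.\tag{3.9}$$
Let $u=w_0,\dots,w_n=v$ be a uniformly random non-backtracking path, and put $M_j=h(s\cos^{n-j}\theta,w_j)$. Thus $M_0=h(\kappa s,u)$ and $M_n=h(s,v)$.

Given $w_0,\dots,w_j$, the next vertex is uniform among at least $k-1\ge2$ neighbours of $w_j$. Averaging (3.9) over pairs of these neighbours gives $\mathbb E\,M_{j+1}\ge\mathbb E\,M_j$, which proves (i). Again by (3.9), at most one of these neighbours gives $M_{j+1}<M_j$. A union bound over the $n$ steps proves (ii). □

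**Proposition 3.5.** *In both statements below, let $f$ satisfy B1 and be convex in its second variable.*

(i) *Let $Y$ be of type $(k,n)$ with $k\ge2n+2$, and let $0<\rho<\infty$. If $f$ is strongly pseudo-monotone on $Y_\rho$ with modulus $\beta$, then*
$$\sup f\ge\frac{\beta}{\pi^2}\,n\rho^2.$$

(ii) *Let $0<\rho_i<\infty$ for $1\le i\le m$. If $f$ is strongly monotone with modulus $\alpha$ on the product $Y^{n_1}_{\rho_1}\times\dots\times Y^{n_m}_{\rho_m}$ with its $\ell^2$-metric, then*
$$\sup f\ge\frac{2\alpha}{\pi^2}\sum_{i=1}^mn_i\rho_i^2.$$

*Proof.* (i) Put $x_u=(\kappa\rho/2,u)$ and $y_v=(\rho/2,v)$. Choose $(u,v)$ uniformly among the pairs with $v\in V(u)$. Since $n/(k-1)<\frac12$, Lemma 3.4(ii), applied to $f(x_u,\cdot)$ and to $f(y_v,\cdot)$, shows that each of the inequalities
$$f(x_u,y_v)\ge f(x_u,x_u)=0,\qquad f(y_v,x_u)\ge f\big(y_v,(\kappa^2\rho/2,v)\big)$$
holds with probability greater than $\frac12$. Fix a pair for which both hold.

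The function $\varphi(t)=f(y_v,(t,v))$ is convex on $[0,\rho]$, and $\varphi(\rho/2)=0$. By strong pseudo-monotonicity and (3.7),
$$\varphi(\kappa^2\rho/2)\le f(y_v,x_u)\le-\beta\rho^2/4.$$
Convexity and (3.8) now give
$$\varphi(\rho)\ge\frac{-\varphi(\kappa^2\rho/2)}{1-\kappa^2}\ge\frac{\beta n\rho^2}{\pi^2}.$$

(ii) Let $u=(u_1,\dots,u_m)$ be a tuple of independent uniform vertices. For $t\in\prod_i[0,\rho_i]$, put $z(t,u)=((t_i,u_i))_i$. Let $c=(\rho_i/2)_i$ be the centre of this box. The map $z(\cdot,u)$ is an isometric embedding of the box, so
$$\varphi_u(t)=f\big(z(c,u),z(t,u)\big)$$
is convex, with $\varphi_u(c)=0$. Let $\xi(u)\in\mathbb R^m$ be a subgradient of $\varphi_u$ at $c$.

Fix $i$, and obtain $u'$ from $u$ by replacing $u_i$ with a uniform element of $V(u_i)$. The pairs $(u,u')$ and $(u',u)$ have the same distribution. Strong monotonicity and (3.7) therefore give
$$\mathbb E\,f\big(z(c,u),z(c,u')\big)\le-\alpha\rho_i^2/4.$$
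Write $\kappa_i$ for the number $\kappa$ of the $i$-th factor, and $e_i$ for the $i$-th unit vector. The subgradient inequality and Lemma 3.4(i), applied in that factor, yield
$$-(1-\kappa_i)\frac{\rho_i}2\,\mathbb E\,\xi_i(u)\le\mathbb E\,\varphi_u\Big(c-(1-\kappa_i)\frac{\rho_i}2e_i\Big)\le-\frac{\alpha\rho_i^2}4.$$
By (3.8), $\frac{\rho_i}2\mathbb E\,\xi_i(u)\ge2\alpha n_i\rho_i^2/\pi^2$. Summing over $i$, we obtain
$$\sup f\ge\mathbb E\,\varphi_u(2c)\ge\sum_i\frac{\rho_i}2\,\mathbb E\,\xi_i(u)\ge\frac{2\alpha}{\pi^2}\sum_in_i\rho_i^2.\qquad\square$$

The first consequence is that the factor $D$ in (3.5) has the right order.

**Theorem 3.6.** *Let $D\ge14$. Consider the pointed Hadamard spaces $X$ of doubling dimension at most $D$ in which $|x|\le1$ for all $x$.*

(i) *Each of them carries a bifunction $f$ that satisfies B1–B5, is strongly monotone with modulus $1$, and has $\sup f\le LD$.*

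(ii) *On one of them, which is compact and two-dimensional, every $f$ that satisfies B1 and B2 and is strongly monotone with modulus $\alpha$ has $\sup f\ge\alpha D/70$.*

*Proof.* Part (i) follows from (3.5). For (ii), take $X=Y^n_1$ with $n=\lfloor D/7\rfloor\ge D/14$. Apply (2.1) and Proposition 3.5(ii) with $m=1$, noting that $7\pi^2<70$. □

We can now answer the question of the Introduction.

**Theorem 3.7.** *There exist*

(i) *a compact Hadamard space of topological dimension two, and*

(ii) *a geodesically complete Hadamard space,*

*on each of which no bifunction satisfying B1–B4 is strongly pseudo-monotone, and no bifunction satisfying B1–B3 is strongly monotone.*

*Proof.* For $m\ge1$, let $n_m=8^m$, and let $Y(m)$ be a cone of type $(2n_m+2,n_m)$. We construct each space $X$ with the following property:

$(*)$ Every nonempty open set contains isometric copies of balls $Y(m)_\rho$ with $n_m\rho^2$ arbitrarily large.

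This suffices. Indeed, a bifunction of either kind is strongly pseudo-monotone, and by Lemma 2.5 it is bounded above on $U\times U$ for some nonempty open $U$. Restricting it to the copies in $U$ contradicts Proposition 3.5(i).

(i) Let $W_m=Y(m)_{2^{-m}}$, and choose a dense sequence $\{a_{m,l}\}_l$ in $W_m$. Choose pairs $(i_m,l_m)$, $m\ge2$, with $i_m<m$, so that every pair of positive integers occurs infinitely often. Put $X_1=W_1$. Obtain $X_m$ from $X_{m-1}$ by gluing the apex of $W_m$ to the point $a_{i_m,l_m}$. Let $X$ be the completion of $\bigcup_mX_m$.

Gluing at a point, increasing unions and completion preserve the $CAT(0)$ property [6]. Thus $X$ is an Hadamard space, in which each $X_m$ is compact and convex. Every point of $X$ lies within $\sum_{j>m}2^{-j}=2^{-m}$ of $X_m$, so $X$ is compact.

The metric projection $X\to X_m$ is continuous, its fibres have diameter at most $2^{1-m}$, and $X_m$ is two-dimensional. A compact metric space that maps continuously to two-dimensional compacta with arbitrarily small fibres has dimension at most two [9]. Since $X$ contains a flat sector, its dimension is two.

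A nonempty open set $U$ contains some point $a_{i,l}$. Infinitely many $W_m$ are attached at this point, and all sufficiently small ones lie in $U$. Since $n_m(2^{-m})^2=2^m$, property $(*)$ holds.

(ii) Let $X$ be the $\ell^2$-sum of the cones $Y(m)$. It is geodesically complete. Suppose that $U$ contains the open ball of radius $3\rho$ about $x$. For all large $m$ we have $|x_m|<\rho$. Letting the $m$-th coordinate of $x$ range over $Y(m)_\rho$ gives an isometric copy of this ball in $U$. Since $\rho$ is fixed and $n_m\to\infty$, property $(*)$ holds. □

By Lemma 2.2 and Theorem 3.3, properness and geodesic completeness together guarantee existence. Theorem 3.7 shows that neither suffices alone. For sums of the cones $Y^n$, our upper and lower bounds give an exact criterion.

**Theorem 3.8.** *Let $n_i\ge2$ and $\rho_i\in(0,\infty]$ for $i\in\mathbb N$, and let $X$ be the $\ell^2$-sum of the spaces $Y^{n_i}_{\rho_i}$. The following are equivalent.*

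(a) *$X$ carries a strongly monotone bifunction satisfying B1–B5.*

(b) *$X$ carries a strongly monotone bifunction satisfying B1–B3.*

(c) *$\sum_in_i|y_i|^2<\infty$ for every $y\in X$.*

*Proof.* Clearly (a) implies (b).

Assume (b), with modulus $\alpha$. By Lemma 2.5, $f\le M$ on $U\times U$ for some $M$ and some nonempty open set $U$. Fix $x\in U$ and $y\in X$. If $m$ is large, then $U$ contains every $z$ with $z_i=x_i$ for $i<m$ and $|z_i|\le|y_i|$ for $i\ge m$, because
$$d^2(z,x)\le\sum_{i\ge m}(|x_i|+|y_i|)^2.$$
So $U$ contains a copy of $\prod_{i\in F}Y^{n_i}_{|y_i|}$ for every finite set $F$ of indices $i\ge m$ with $|y_i|>0$. Proposition 3.5(ii) gives
$$\sum_{i\in F}n_i|y_i|^2\le\frac{\pi^2M}{2\alpha},$$
and (c) follows.

Assume (c). Let $f_i$ be the bifunction (3.5) on the $i$-th factor, with $D=7n_i$ and the apex as base point. Since $0\le\psi(x_i,y_i)\le204(|x_i|^2+|y_i|^2)$, we have
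$$-14Ln_i|x_i|^2\le f_i(x_i,y_i)\le7Ln_i|y_i|^2.\tag{3.10}$$
Hence $f(x,y)=\sum_if_i(x_i,y_i)$ converges absolutely. Convexity in $y$, B1, B4 and strong monotonicity follow by summation, and B5 follows from the last of these. The left inequality in (3.10) and Fatou's lemma give lower semicontinuity in $y$.

To prove B3, let $\{x^l\}$ $\triangle$-converge to $x$. We claim that $x_i^l\to x_i$ for each $i$. Otherwise, since the $i$-th factor is proper, a subsequence satisfies $x_i^l\to w\ne x_i$. Let $x'$ be $x$ with its $i$-th coordinate replaced by $w$. Along this subsequence,
$$d^2(x^l,x)-d^2(x^l,x')\to d^2(w,x_i)>0,$$
which contradicts Definition 1.2. The claim, the continuity of $f_i$, the right inequality in (3.10) and Fatou's lemma now give $\limsup_lf(x^l,y)\le f(x,y)$. □

**Remark 3.9.** If $\sum_i\rho_i^2<\infty$, then $X$ is compact and (c) means $\sum_in_i\rho_i^2<\infty$. If all $\rho_i=\infty$, then $X$ is not proper and (c) means $\sup_in_i<\infty$. Thus both answers occur among infinite-dimensional compact spaces. Both also occur among non-proper spaces, where strong convergence can differ from $\triangle$-convergence.

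## 4. Application

In [12], strong convexity of $f(x,\cdot)$ and strong pseudo-monotonicity appear as separate sufficient conditions for strong convergence. For a monotone bifunction on a doubling space, the first can be converted into the second.

**Corollary 4.1.** *Let $X$ be an Hadamard space of doubling dimension at most $D$. Let $f_0$ be monotone and satisfy B1–B4 with constants $c_1,c_2$. Suppose that, for some $\mu>0$, the function $f_0(x,\gamma(t))-\mu t^2$ is convex for every $x$ and every geodesic $\gamma$. Put*
$$\alpha=\frac{\mu}{LD},\qquad f=f_0-\alpha\psi.$$
*Then $f$ satisfies B1–B5 with constants $c_1+102\alpha$ and $c_2+102\alpha$, and it is strongly monotone with modulus $\alpha$. Moreover,*
$$S(f,K)=S(f_0,K)$$
*for every set-valued map $K$ with convex values.*

*Proof.* Convexity of $f(x,\cdot)$ follows from Proposition 3.2(ii). The remaining assumptions and strong monotonicity follow from Proposition 3.2(i), the continuity of $\psi$ and the properness of $X$.

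Since $f\le f_0$, we have $S(f,K)\subset S(f_0,K)$. Conversely, let $x\in S(f_0,K)$ and $y\in K(x)$. For $0<t<1$, let $y_t$ be the point of $[x,y]$ at distance $t\,d(x,y)$ from $x$. Then $y_t\in K(x)$, so $f_0(x,y_t)\ge0$. By convexity,
$$f(x,y)\ge\frac{f(x,y_t)}t\ge-\frac{\alpha\psi(x,y_t)}t\ge-102\,\alpha\,t\,d^2(x,y).$$
Letting $t\to0$ gives $f(x,y)\ge0$. □

**Remark 4.2.** The order $\mu/D$ is optimal for modifications $f\le f_0$. On the space in Theorem 3.6(ii), take $f_0(x,y)=|y|^2-|x|^2$, for which $\mu=1$ and $f_0\le1$. Any strongly monotone $f\le f_0$ satisfying B1 and B2 has modulus at most $70/D$.

The same formula for $f_0$ satisfies all the assumptions on $f_0$ in Corollary 4.1 on the spaces of Theorem 3.7. There, no modification satisfying B1–B4 is strongly pseudo-monotone.

## 5. Examples

**Example 5.1.** Let $X$ be a complete $\mathbb R$-tree with base point $p$. It need not be proper. Put
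$$f(x,y)=|y|^2-|x|^2-d^2\big(y,[p,x]\big).$$
We show that $f$ satisfies B1–B5 with $c_1=c_2=1$ and is strongly monotone with modulus $\frac12$.

Assumption B1 is clear. Since $0\le d^2(y,[p,x])\le d^2(x,y)$, B4 follows as in Theorem 3.3. If $w$ is the median of $p,x,y$, then $d(y,[p,x])=d(y,w)$ and $d(x,[p,y])=d(x,w)$. Therefore
$$f(x,y)+f(y,x)=-d^2(x,w)-d^2(y,w)\le-\tfrac12d^2(x,y).$$

For B2, fix $x$ and put $a=|w|$ and $b=d(y,[p,x])$. The function $f(x,\cdot)$ is continuous, and $f(x,y)=a^2+2ab-|x|^2$. If $a$ is constant along a geodesic, convexity follows from that of $b$. Any other geodesic, suitably oriented, reaches $[p,x]$ at $a=a_1$, follows it to $a=a_2>a_1$, and then leaves it. On these three parts the derivative of $f(x,\cdot)$ is $-2a_1$, $2a$ and $2a_2$ respectively, so it is nondecreasing.

For B3, fix $y$. Then $w=Px$, where $P$ is the projection onto $[p,y]$. Let $\{x_l\}$ $\triangle$-converge to $x$, and suppose that $Px_l\to z\ne Px$ along a subsequence. For large $l$, the segment $[x_l,x]$ contains the midpoint $z'$ of $[z,Px]$, so
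$$d(x_l,z')=d(x_l,x)-d(z',x).$$
Since $d(z',x)>0$, this contradicts Definition 1.2. Hence $Px_l\to Px$. The continuous convex function $|\cdot|^2$ is $\triangle$-lower semicontinuous [2], and B3 follows.

Hadamard spaces of topological dimension at most one are $\mathbb R$-trees (see [13]). Thus the dimension in Theorem 3.7(i) cannot be lowered.

**Example 5.2.** The space in [11, Example 5.1] is $\mathbb R^2$ with the metric
$$d_H(x,y)=\|\Phi(x)-\Phi(y)\|_2,\qquad\Phi(x_1,x_2)=(x_1,x_1^2-x_2).$$
Its bifunction $f_0(x,y)=d_H^2(y,0)-d_H^2(x,0)$ is not strongly pseudo-monotone. Since the space is flat, $d_H^2$ itself can replace $\psi$ in the proof of Corollary 4.1. This gives
$$f(x,y)=f_0(x,y)-d_H^2(x,y)=2\big\langle\Phi(x),\Phi(y)-\Phi(x)\big\rangle.$$
This bifunction satisfies B1–B5 and is strongly monotone with modulus $2$. It has the same solutions as $f_0$ for every $K$ with $d_H$-convex values.

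## References

[1] P. Assouad, *Plongements lipschitziens dans $\mathbb R^n$,* Bull. Soc. Math. France, **111** (1983), 429–448.

[2] M. Bačák, *Convex Analysis and Optimization in Hadamard Spaces,* De Gruyter, Berlin, 2014.

[3] K. Ball, E.A. Carlen and E.H. Lieb, *Sharp uniform convexity and smoothness inequalities for trace norms,* Invent. Math., **115** (1994), 463–482.

[4] G.C. Bento, J.X. Cruz Neto and I.D.L. Melo, *Combinatorial convexity in Hadamard manifolds: existence for equilibrium problems,* J. Optim. Theory Appl., **195** (2022), 1087–1105.

[5] I.D. Berg and I.G. Nikolaev, *Quasilinearization and curvature of Aleksandrov spaces,* Geom. Dedicata, **133** (2008), 195–218.

[6] M.R. Bridson and A. Haefliger, *Metric Spaces of Non-Positive Curvature,* Springer, Berlin, 1999.

[7] L. Conger, F. Hoffmann and G. Savaré, *Dissipative evolutions in metric spaces,* arXiv:2609.20998 (2026).

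[8] L.M. Després and N. Pischke, *On strongly quasiconvex pseudomonotone equilibrium problems in Hadamard spaces,* arXiv:2606.27563 (2026).

[9] R. Engelking, *Dimension Theory,* North-Holland, Amsterdam, 1978.

[10] P. Erdős and H. Sachs, *Reguläre Graphen gegebener Taillenweite mit minimaler Knotenzahl,* Wiss. Z. Martin-Luther-Univ. Halle-Wittenberg Math.-Natur. Reihe, **12** (1963), 251–257.

[11] G.Z. Eskandani, R. Lotfikar and J.K. Kim, *Iterative method for solving quasi-equilibrium problems and zero point problem in Hadamard spaces,* Nonlinear Funct. Anal. Appl., **31**(2) (2026), 637–658.

[12] H. Khatibzadeh and V. Mohebbi, *Monotone and pseudo-monotone equilibrium problems in Hadamard spaces,* J. Aust. Math. Soc., **110** (2021), 220–242.

[13] B. Kleiner, *The local structure of length spaces with curvature bounded above,* Math. Z., **231** (1999), 409–456.

[14] T. Kondo, *CAT(0) spaces and expanders,* Math. Z., **271** (2012), 343–355.

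[15] A. Kristály, C. Li, G. López-Acedo and A. Nicolae, *What do 'convexities' imply on Hadamard manifolds?,* J. Optim. Theory Appl., **170** (2016), 1068–1074.

[16] N. Linial, A. Magen and A. Naor, *Girth and Euclidean distortion,* Geom. Funct. Anal., **12** (2002), 380–394.

[17] A. Lytchak and K. Nagano, *Geodesically complete spaces with an upper curvature bound,* Geom. Funct. Anal., **29** (2019), 295–342.

[18] M. Mendel and A. Naor, *Expanders with respect to Hadamard spaces and random graphs,* Duke Math. J., **164** (2015), 1471–1548.

[19] S. Sharma and S. Reich, *A Bregman regularized proximal point method for solving equilibrium problems on Hadamard manifolds,* arXiv:2601.13959 (2026).

[20] K.-T. Sturm, *Nonlinear martingale theory for processes with values in metric spaces of nonpositive curvature,* Ann. Probab., **30** (2002), 1195–1222.
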